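# A Pitfall of Stochastic Particle-Optimization Sampling: Mode Collapse at Equilibrium and the Limiting Mode Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic particle-optimization sampling (SPOS) adds Langevin dynamics to Stein variational gradient descent (SVGD) so that the particles do not collapse onto one mode. We prove that SPOS has a mode collapse of its own, located in its invariant law. Take a mixture of two spherical Gaussians with unequal variances and a sufficiently wide kernel. Over a large range of particle numbers, all particles then settle in the narrower component, however small its weight. This follows from an asymptotically exact balance law for the mode occupation, valid for any two Gaussians in any dimension, at every noise level and every bandwidth. With $M$ particles and an energy barrier of order $N$, the log-odds of the two modes are shifted by $(N/M)\Gamma$, for an explicit function $\Gamma$ of the occupation. For spherical components and generic weights, SPOS therefore recovers the weights if and only if $M/N\to\infty$, in the range $1\ll M\le e^{\sqrt N}$. We also show that the sampling error can be non-monotone in $M$ without any numerical error.

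## 1 Introduction

SVGD (Liu and Wang, 2016) approximates a distribution by deterministic interacting particles. On multimodal targets these particles often stay in the mode where they start. Zhang et al. (2020) proposed SPOS as a remedy: each particle also receives a Langevin drift and independent Gaussian noise, which let it cross between modes. They proved a particle error of order $M^{-1/2}$ for strongly convex energies and weak interaction. For nonconvex energies they assumed this rate at equilibrium. Priser et al. (2024) later proved consistency as $M\to\infty$, and Banerjee and Kim (2026) obtained rates under a log-Sobolev inequality.

These results fix the target and let $M$ grow. They leave open a basic question about the remedy: *once the noise lets finitely many particles move between modes, where do they end up?* Independent Langevin chains have the correct mode weights at equilibrium. The SVGD force vanishes at the target in the mean-field limit, and is almost insensitive to the weights of distant modes. One might therefore expect it to leave the weights alone.

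It does not. A particle climbing out of a mode interacts with itself and displaces the other particles. This changes its barrier by a relative amount of order $1/M$, and the change is different for the two modes.

**Our contributions.** We determine this effect for two-component Gaussian mixtures.

*i)* We prove that SPOS can collapse onto the narrower mode at equilibrium, at any noise level (Theorem 1).

*ii)* We find the ratio of the probabilities of consecutive occupation numbers, with the exact correction to the barrier (Theorem 6).

*iii)* We deduce an equation for the limiting weights for every limit of $N/M$. This locates the number of particles needed for correct weights (Theorem 7).

*iv)* Zhang et al. argued, from an upper bound on numerical errors and from experiments, that more particles can hurt. We prove that more particles can hurt even for the exact dynamics (Corollary 2).

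Related work is discussed in Appendix F.

## 2 Preliminaries

**Notation.** Constants $c,C>0$ may change from line to line. They may depend on the dimension, the fixed parameters of the target, $\beta$ and $\eta$, but never on $M$, $N$ or the occupation number $n$. All proofs are in the appendices.

### 2.1 Stochastic particle-optimization sampling

Let $\pi$ be a density on $\mathbb R^d$, let $F=-\nabla\log\pi$, and let $K(x)=e^{-|x|^2/\eta^2}$. For $\beta>0$, SPOS is the system

$$
d\theta^{(i)}_\tau=-\beta^{-1}F(\theta^{(i)}_\tau)\,d\tau-\frac1M\sum_{j=1}^M\Big[K(\theta^{(i)}_\tau-\theta^{(j)}_\tau)F(\theta^{(j)}_\tau)+\nabla K(\theta^{(i)}_\tau-\theta^{(j)}_\tau)\Big]d\tau+\sqrt{2\beta^{-1}}\,d\mathcal W^{(i)}_\tau, \tag{1}
$$

with independent Brownian motions. Zhang et al. print the $\nabla K$ term with the opposite sign. We use the repulsive sign of SVGD, for which $\pi$ is a mean-field equilibrium, as do Priser et al. and Banerjee and Kim.

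### 2.2 Two-mode targets

**Assumption 1.** The target is $\pi=p_1\pi_1+p_2\pi_2$, where $\pi_k=\mathcal N(z_k,(NA_k)^{-1})$ and $N\ge1$. The weights $p_k>0$, the means $z_1\ne z_2$ and the positive definite matrices $A_k$ are fixed.

The parameter $N$ plays the role of the data size in a posterior. Put
$$u_k(x)=\tfrac12(x-z_k)\cdot A_k(x-z_k),\qquad \Omega_1=\{u_1<u_2\},\qquad \Omega_2=\mathbb R^d\setminus\Omega_1 .$$
The *pass* $r$ is the unique minimizer of $\max(u_1,u_2)$. It satisfies $u_1(r)=u_2(r)=:\Delta>0$, so the energy barrier is $N\Delta$ to leading order.

System (1) has a unique invariant law, to which it converges from every initial condition (Lemma 8). All statements below concern this law, which is exchangeable. We write $\rho$ for its one-particle marginal, $\hat s$ for the fraction of particles in $\Omega_1$, and $P_n=\mathbb P(\hat s=n/M)$.

## 3 A Pitfall of SPOS

Zhang et al. measure collapse by the expected particle distance, $\mathrm{EPD}^2=\sum_{i,j}\mathbb E|\theta^{(i)}-\theta^{(j)}|^2$. For $M\ge2$ independent draws from $\pi$, the ratio $\mathrm{EPD}^2/M^2$ is bounded below by a positive constant.

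**Theorem 1 (Collapse).** Under Assumption 1, let $A_k=a_kI$ with $a_1>a_2$. Fix any $\beta>0$ and set
$$\Gamma_*=\frac{\beta^2\Delta}{(1+\beta)(2+\beta)}\Big(1-\frac{a_2}{a_1}\Big).$$
For every sufficiently large bandwidth $\eta$ there are $C,M_0$ such that, whenever $M_0\le M\le e^{\sqrt N}$,
$$\rho(\Omega_2)\le Ce^{-\Gamma_*N/M},\qquad \mathrm{EPD}^2/M^2\le C\big(N^{-1}+e^{-\Gamma_*N/M}\big).$$
In particular, if $N\to\infty$ and $M_0\le M\le\Gamma_*N/\log N$, then with probability tending to one all $M$ particles lie in $\Omega_1$.

**Remark 1.** *i)* The weight $p_1$ of the winning mode can be arbitrarily small. *ii)* Initialization plays no role: the same equilibrium is reached from exact samples of $\pi$. *iii)* No fixed increase of the noise level $\beta^{-1}$ removes the effect. *iv)* Large bandwidth is also the regime in which Zhang et al. state their pitfall of SVGD.

**Corollary 2 (More particles can hurt).** In the setting of Theorem 1, suppose that the components have equal peak heights, $p_1a_1^{d/2}=p_2a_2^{d/2}$. As $N\to\infty$, the 1-Wasserstein error satisfies
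$$W_1(\rho,\pi)\longrightarrow\begin{cases}0,& M=1,\\ p_2|z_1-z_2|,& M_0\le M=o(N),\\ 0,& M/N\to\infty,\ \ M\le e^{\sqrt N}.\end{cases}$$

## 4 Analysis of the Mode Weights

We now allow arbitrary $A_1,A_2,\beta,\eta$.

### 4.1 Basic setup and extra notation

Throughout, $M$ is large and $M\le e^{\sqrt N}$. Put
$$m=\min(M,N),\qquad \varepsilon=m^{-1/8},\qquad \gamma=N^{-9/10}.$$
The symbol $o(\cdot)$ refers to $M\to\infty$, uniformly in $N$ and $n$. Note that $m\to\infty$ in this limit. We write $x\approx y$ if each of $x,y$ is at most $e^{o(N/m)}$ times the other, plus $O(e^{-cN\varepsilon^2})$. Since $N/m=o(N\varepsilon^2)$, this relation is transitive and survives multiplication by $e^{O(N/m)}$.

Optimality of $r$ gives $\lambda_1,\lambda_2>0$ with sum one and $\lambda_1\nabla u_1(r)+\lambda_2\nabla u_2(r)=0$. Thus $\bar u=\lambda_1u_1+\lambda_2u_2$ is a positive definite quadratic with minimum $\Delta$ at $r$. Define thin neighborhoods of the ridge $\{u_1=u_2\}$, and three slabs, by
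$$Z_j=\{\bar u-\min(u_1,u_2)\le j\gamma\},\qquad I_0=Z_2,\qquad I_k=(Z_3\setminus Z_2)\cap\Omega_k\quad(k=1,2).$$

For $0\le n<M$, let $\mathcal N_n$ be the event that exactly $n$ of the particles $2,\dots,M$ lie in $\Omega_1$. Set
$$\nu_n(I)=\mathbb P(\theta^{(1)}\in I,\ \mathcal N_n),\qquad \mathcal R_n(I)=\nu_n(I)/\pi(I).$$
We compare $\nu_n(\Omega_1)$ with $\nu_n(\Omega_2)$ along the chain $\Omega_1\to I_1\to I_2\to\Omega_2$. The middle step crosses the ridge. The two outer steps are climbs, and they produce the bias.

### 4.2 Bounds across the ridge

**Theorem 3.** For any $I,I'\in\{I_0,I_1,I_2\}$,
$$\mathcal R_n(I)\le(1+o(1))\,e^{CN\varepsilon\gamma}\,\mathcal R_n(I')+O(e^{-cN\varepsilon^2}).$$
Since $N\varepsilon\gamma\le N^{-1/40}N/m$, it follows that $\mathcal R_n(I_1)\approx\mathcal R_n(I_2)$.

### 4.3 The cost of a climb

Fix $k\in\{1,2\}$ and $s\in[0,1]$, and write $s_1=s$, $s_2=1-s$. Let $x_k(t)=z_k+e^{-tA_k}(r-z_k)$ be the gradient descent path from the pass to mode $k$. Define a vector field $f_t$ and vectors $q_1(t),q_2(t)$ by the linear system

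$$
\begin{aligned}
f_t(x)&=K(x-x_k(t))\,\nabla u_k(x_k(t))-\beta\sum_{l=1}^2s_lK(x-z_l)\,q_l(t),\\
\dot q_l&=A_l\big(f_t(z_l)-q_l\big),\qquad q_l(0)=0 .
\end{aligned}\tag{2}
$$

With $\mathcal H$ the vector-valued reproducing kernel Hilbert space of $K$, put
$$\mathcal E_k(s)=\beta\int_0^\infty\|f_t\|_{\mathcal H}^2\,dt,\qquad \Gamma(s)=\mathcal E_1(s)-\mathcal E_2(s).$$
The first term of $f_t$ is the field generated by the moving particle. The second is the response of the two clusters of resting particles. The function $\Gamma$ does not depend on $p_1,p_2$.

**Theorem 4.** For $k=1,2$,
$$\mathcal R_n(I_k)\approx\frac{\nu_n(\Omega_k)}{p_k}\exp\Big(-\frac NM\,\mathcal E_k(n/M)\Big).$$

**Proposition 5.** The function $\Gamma$ is analytic on $[0,1]$. If $A_k=a_kI$ with $a_1\ge a_2$, then the following hold.

*i)* As $\eta\to\infty$, $\Gamma$ converges in $C^1[0,1]$ to
$$\Gamma^\infty(s)=\frac{\beta^2\Delta\,(a_1-a_2)}{(1+\beta)\big(a_1+a_2+\beta(sa_1+(1-s)a_2)\big)}.$$

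*ii)* $\Gamma(0)>0$ for all $\beta,\eta>0$. In particular, $\Gamma$ has finitely many zeros.

*iii)* $\Gamma(1)<0$ for all sufficiently small $\eta$.

### 4.4 The overall balance law

Combining Theorems 3 and 4 gives the main result.

**Theorem 6 (Balance law).** Under Assumption 1, for every $\delta>0$ there is $M_0$ such that, for $M_0\le M\le e^{\sqrt N}$ and $0\le n<M$,
$$P_{n+1}=\frac{p_1}{p_2}\cdot\frac{M-n}{n+1}\cdot\exp\Big(\frac NM\,\Gamma\Big(\frac nM\Big)+e_n\Big)P_n+e_n', \tag{3}$$
where $|e_n|\le\delta(1+N/M)$ and $|e'_n|\le\exp(-cNm^{-1/4})$.

Without the exponential factor and the error $e_n'$, (3) is the recursion of the binomial law.

For $\alpha\in[0,\infty)$ define
$$\mathcal S_\alpha=\Big\{s\in(0,1):\ \frac{s}{1-s}=\frac{p_1}{p_2}\,e^{\alpha\Gamma(s)}\Big\}.$$
Let $\mathcal S_\infty$ consist of the zeros of $\Gamma$, together with $0$ if $\Gamma(0)<0$ and $1$ if $\Gamma(1)>0$.

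**Theorem 7 (Limiting weights).** Under Assumption 1, let $M\to\infty$ with $M\le e^{\sqrt N}$.

*i)* If $N/M\to\alpha\in[0,\infty]$, then $\operatorname{dist}(\hat s,\mathcal S_\alpha)\to0$ in probability.

*ii)* If $\Gamma(p_1)\neq0$, then $\hat s\to p_1$ in probability if and only if $M/N\to\infty$. For spherical components and any $\beta,\eta$, this covers all but finitely many values of $p_1$.

**Remark 2.** *i)* The set $\mathcal S_\infty$ does not depend on $p_1$. With $M\ll N$, the possible limiting weights are set by the kernel, the noise level and the geometry of the modes.

*ii)* In the setting of Theorem 1, $\Gamma$ is positive and decreasing for large $\eta$. Then $\mathcal S_\alpha$ is a single point, which increases from $p_1$ to $1$ as $\alpha$ goes from $0$ to $\infty$.

*iii)* For spherical components, Proposition 5 shows that a narrow kernel prevents total collapse. By Theorem 7 it does not restore the weights.

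*iv)* Taking $M$ of order $N$ in *ii)* shows that any bound $W_1(\rho,\pi)\le C_NM^{-1/2}$, as assumed by Zhang et al. for nonconvex energies, must have $C_N\ge c\sqrt N$.

## 5 Conclusion

The noise in SPOS lets particles change modes, but the interaction biases the odds by the factor $e^{(N/M)\Gamma}$. Correct weights generally require many more particles than the height of the barrier. Our results concern the equilibrium of the continuous-time system with a fixed bandwidth, and reaching that equilibrium requires barrier crossings. Adaptive bandwidths, non-Gaussian modes and more than two modes are not treated here.

## A Uniform Bounds on SPOS

Let $\tilde p_k\propto p_k\sqrt{\det A_k}$ have sum one. Set $u=-N^{-1}\log(\tilde p_1e^{-Nu_1}+\tilde p_2e^{-Nu_2})$ and $g=\nabla u=F/N$. In the time $t=N\tau/\beta$, system (1) becomes

$$
\begin{aligned}
dX_i&=\big(-g(X_i)+w(X_i)\big)dt+\sqrt{2/N}\,d\mathcal W_i,\\
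w(x)&=-\frac\beta M\sum_j\Big[K(x-X_j)g(X_j)+\frac1N\nabla K(x-X_j)\Big].
\end{aligned}
$$

Denote its generator by $\mathcal A$, and let $H=\sum_iu(X_i)$.

Let $\hat\pi_k=\tilde p_ke^{-N(u_k-u)}$, so that $\hat\pi_1+\hat\pi_2=1$ and $g=\sum_k\hat\pi_k\nabla u_k$. Put $G=\sum_k\hat\pi_k|\nabla u_k|^2$. We have $\min_ku_k\le u\le\min_ku_k+C/N$ and $\sum_k\hat\pi_ku_k=u-N^{-1}\mathrm{KL}(\hat\pi\|\tilde p)\le u$. Hence
$$|g|^2\le G\le Cu,\qquad G\ge cu-C/N .$$
Differentiation gives $\operatorname{tr}\nabla^2u\le C-N(G-|g|^2)$. Therefore, for $\vartheta\in(0,1)$ and $V=e^{\vartheta Nu}$,
$$\big(N^{-1}\operatorname{tr}\nabla^2+(w-g)\cdot\nabla\big)V\le\big[C-\vartheta(1-\vartheta)NG+\vartheta N\,w\cdot g\big]V. \tag{4}$$

**Lemma 8.** The process is nonexplosive. It has a unique invariant law, which has a density and attracts every initial law in total variation. In stationarity, $\mathbb Eu(X_1)\le C/N$, and for every time interval $J$,
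$$\mathbb P\big(\sup\nolimits_JH\ge x\big)\le(1+|J|)\,e^{CM-Nx/2}.$$

*Proof.* Positive definiteness of $K$ gives $\sum_iw(X_i)\cdot g(X_i)\le CN^{-1}\sum_i|g(X_i)|$. Applying (4) with $\vartheta=1/2$ to each particle,
$$\mathcal Ae^{NH/2}\le(CM-cNH)e^{NH/2}\le-e^{NH/2}+e^{C'M}.$$
The diffusion is elliptic with smooth coefficients, so this Lyapunov inequality gives nonexplosion and ergodicity (Meyn and Tweedie, 1993), with $\mathbb Ee^{NH/2}\le e^{C'M}$. Jensen's inequality bounds $\mathbb Eu(X_1)$. The last claim is the maximal inequality for the nonnegative supermartingale $e^{NH(t)/2}+e^{C'M}(\sup J-t)$. ∎

From now on the process is stationary, and $T=N$. Let $T_1=C_0\max(M,N)=C_0NM/m$, and let $\mathcal G_0$ be the event that $H\le C_0M/m$ on $[-T_1,T]$. For $C_0$ large, Lemma 8 gives $\mathbb P(\mathcal G_0^c)\le e^{-(\Delta+1)N}$. Whenever $H\le C_0M/m$, we have $\|w\|_\infty\le Cm^{-1/2}$.

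**Lemma 9.** Let $\mathcal J$ be a set of indices and $\ell\le\Delta+1$. Conditionally on $(\mathcal W_i)_{i\notin\mathcal J}$, the probability that $\mathcal G_0$ holds and every $X_j$, $j\in\mathcal J$, visits $\{u\ge\ell\}$ during $[0,T]$ is at most $\exp(-|\mathcal J|N(\ell-Cm^{-1/3}))$.

*Proof.* Take $\vartheta=1-m^{-1/3}$. While $H\le C_0M/m$, Young's inequality bounds the bracket in (4) by $CNm^{-2/3}-cNm^{-1/3}u$. This is below $-1$ unless $u\le Cm^{-1/3}$. So the right side of (4) is at most $-V+b_*$, where $b_*=e^{CNm^{-1/3}}$.

Let $\kappa(t)=\min(e^t,1)$ and
$$\Phi_j(t)=\kappa(t)V(X_j(t))+b_*\int_t^T\kappa,\qquad -T_1\le t\le T.$$
Stop $\Phi_j$ at the first time $t\ge0$ with $u(X_j)\ge\ell$, and stop all of them when $H$ exceeds $C_0M/m$. These are nonnegative local supermartingales driven by independent Brownian motions, so their product is one too. This remains true when the other Brownian motions are revealed in advance.

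If $H(-T_1)\le C_0M/m$, then $\Phi_j(-T_1)\le1+b_*(1+T)\le e^{CNm^{-1/3}}$. On the event in the statement, each $\Phi_j$ ends at or above $e^{\vartheta N\ell}$. Markov's inequality finishes the proof. ∎

Call a quantity *negligible* if it is $O(e^{-N(\Delta+c\varepsilon^2)})$. Let $\mathcal G\subset\mathcal G_0$ be the event that in addition, during $[0,T]$,

- every particle stays in $\{u<\Delta+\varepsilon^2\}$, and
- at most one particle visits $\{u\ge3\Delta/4\}$.

We have $m^{-1/3}=o(\varepsilon^2)$ and $\log M\le\sqrt N=o(N\varepsilon^2)$. So Lemma 9 with $|\mathcal J|=1,2$ and a union bound show that $\mathbb P(\mathcal G^c)$ is negligible. On $Z_3$ we have $u\ge\bar u-3\gamma\ge\Delta-3\gamma+c|x-r|^2$. Consequently,

$$\text{on }\mathcal G,\text{ at most one particle visits }Z_3,\text{ and only within distance }C\varepsilon\text{ of }r. \tag{5}$$

## B Proof of Theorem 3

Let $v=u_1-u_2$, so that $\nabla v(r)\ne0$. Since $u_1=\bar u+\lambda_2v$ and $u_2=\bar u-\lambda_1v$,
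$$e^{-Nu}=e^{-N\bar u}\,\varpi(v),\qquad \varpi(t)=\tilde p_1e^{-N\lambda_2t}+\tilde p_2e^{N\lambda_1t}\ge c .$$
Each slab $I$ equals $\{v\in J\}$ for an interval $J\subset[-C\gamma,C\gamma]$. Laplace's method on the level sets of $v$ gives
$$\pi(I)=(1+o(1))\,c_N\int_J\varpi,\qquad c_N\asymp N^{1/2}e^{-N\Delta}, \tag{6}$$
with the same $c_N$ for all three slabs. Indeed, only $|x-r|\le N^{-1/3}$ contributes, and there a displacement by $O(\gamma)$ changes $N\bar u$ by $o(1)$. In particular,
$$\pi(I_1)\asymp\pi(I_2)\asymp N^{-1/2}e^{-N\Delta+3N\gamma},\qquad \pi(I_0)\asymp e^{-N\gamma}\pi(I_1). \tag{7}$$

Take two slabs $I,I'$, with $J$ to the left of $J'$. Put $\varphi_J=\varpi\mathbf 1_J/\int_J\varpi$, which is at most $CN$. With $\Lambda=C_1N\varepsilon$ for a large constant $C_1$, define
$$\chi(t)=e^{\mp\Lambda t}\int_{-\infty}^t(\varphi_J-\varphi_{J'})\ge0,\qquad \psi(t)=\int_t^\infty\frac\chi\varpi\Big/\int_{\mathbb R}\frac\chi\varpi .$$
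Then $\psi\circ v$ equals $1$ on $\Omega_1\setminus Z_3$ and $0$ on $\Omega_2\setminus Z_3$.

Let $\Psi(X)$ be the probability that independent Bernoulli variables with means $\psi(v(X_i))$ have sum at least $n+1$. It is affine in each mean. Its derivative in the first mean is the probability $Q_n$ that the other $M-1$ variables sum to $n$.

Stationarity gives $\mathbb E\mathcal A\Psi=0$. The jumps of $\psi''$ are handled by mollification, since the invariant law has a density. The generator has no mixed derivatives between particles. So exchangeability and $g=\nabla\bar u-N^{-1}(\varpi'/\varpi)\nabla v$ yield
$$\mathbb E\Big[\frac{Q_n}{\varpi(v)}\Big(|\nabla v|^2\chi'(v)+\big(\operatorname{tr}\nabla^2v+N(w-\nabla\bar u)\cdot\nabla v\big)\chi(v)\Big)\Big]=0, \tag{8}$$
where the functions are evaluated at $X_1(0)$.

The integrand is bounded by $CN^Ce^{C\Lambda\gamma}(1+H)^C$. By the tail bound in Lemma 8, its integral over $\mathcal G^c$ is negligible. The integrand vanishes unless $X_1\in Z_3$. On $\mathcal G\cap\{X_1\in Z_3\}$, (5) gives three facts:

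- $Q_n=\mathbf 1_{\mathcal N_n}$;
- $|\nabla v|^2=(1+o(1))|\nabla v(r)|^2$;
- the coefficient of $\chi(v)$ in (8) is at most $\Lambda|\nabla v|^2$ in absolute value.

With the upper sign, $\chi'+\Lambda\chi=e^{-\Lambda t}(\varphi_J-\varphi_{J'})$. Thus (8) gives
$$\frac{\nu_n(I')}{\int_{J'}\varpi}\le(1+o(1))\,e^{C\Lambda\gamma}\,\frac{\nu_n(I)}{\int_J\varpi}+\text{negligible}.$$
With the lower sign, $\chi'-\Lambda\chi=e^{\Lambda t}(\varphi_J-\varphi_{J'})$, which gives the same inequality with the slabs exchanged. Divide by $c_N$ and use (6). ∎

The next lemma lets us discard paths that touch the ridge. Let $\mathcal V$ be the event that $\mathcal N_n$ holds at time $0$ and $X_1$ visits $Z_1$ during $[0,T]$.

**Lemma 10.** For $k=1,2$, we have $\nu_n(I_0)+\mathbb P(\mathcal V)\le o(1)\,\nu_n(I_k)+\text{negligible}$.

*Proof.* On $\mathcal G\cap\mathcal V$, the event $\mathcal N_n$ holds throughout $[0,T]$ by (5), and $X_1$ and its drift are bounded. Take a time grid of mesh $N^{-2}$. The probability that $\sqrt{2/N}\,\mathcal W_1$ oscillates by $c\gamma$ in some cell is at most $CN^3e^{-cN^3\gamma^2}$, which is negligible. Otherwise a visit to $Z_1$ forces $X_1\in Z_2=I_0$ at a grid time. Hence $\mathbb P(\mathcal V)\le CN^3\nu_n(I_0)+\text{negligible}$. By Theorem 3 and (7), $\nu_n(I_0)\le Ce^{-N\gamma/2}\nu_n(I_k)+\text{negligible}$. ∎

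## C Proof of Proposition 5

On $\mathbb R^{2d}$ define
$$\mathbf A=\operatorname{diag}(A_1,A_2),\quad \mathbf S=\operatorname{diag}(s_1I,s_2I),\quad \mathbf K=\big(K(z_l-z_{l'})I\big)_{l,l'},\quad \mathbf B=(I+\beta\mathbf{SK})\mathbf A .$$
For fixed $k$, let $\mathbf k(x)=(K(x-z_l)\nabla u_k(x))_{l=1,2}$. Then (2) reads
$$\dot q=-\mathbf B^\top q+\mathbf A\,\mathbf k(x_k(t)). \tag{9}$$

For $0<s<1$, the matrix $\mathbf B$ is similar to $(I+\beta\mathbf S^{1/2}\mathbf K\mathbf S^{1/2})\mathbf A$. Its eigenvalues are therefore real and at least $\lambda_{\min}(\mathbf A)$. By continuity this also holds for $s\in\{0,1\}$. By compactness there is $\mu>0$ with
$$\|e^{-t\mathbf B}\|+\|e^{-t\mathbf A}\|\le Ce^{-2\mu t}, \tag{10}$$
uniformly in $\eta\in(0,\infty]$ and in $s$ in a complex neighborhood of $[0,1]$.

The reproducing property gives
$$\|f_t\|^2_{\mathcal H}=|\nabla u_k(x_k)|^2-\beta\sum_ls_l\,q_l\cdot\big(\mathbf k_l(x_k)+f_t(z_l)\big).$$
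Multiplying the equation for $q_l$ by $A_l^{-1}q_l$ and integrating gives $\int q_l\cdot f_t(z_l)\,dt=\int|q_l|^2dt$. Also $\int_0^\infty|\nabla u_k(x_k)|^2dt=\Delta$. Hence
$$\mathcal E_k(s)=\beta\Delta-\beta^2\int_0^\infty q\cdot\mathbf S\big(\mathbf k(x_k)+q\big)\,dt. \tag{11}$$
By (10), this is holomorphic in $s$ near $[0,1]$. As $\eta\to\infty$ it converges there, with its derivatives, to its value $\mathcal E_k^\infty$ for $K\equiv1$.

Now let $A_k=a_kI$. Then $r$ lies on the segment $[z_1,z_2]$, and all vectors in (2) are parallel to it. We treat them as scalars.

*i)* For $K\equiv1$, $f_t$ is constant in space. By (2), its Laplace transform is
$$\hat f(z)=\frac{g_0\,(z+a_{3-k})}{z^2+b_1z+b_0},$$
where $g_0^2=2a_k\Delta$, $b_1=a_1+a_2+\beta(s_1a_1+s_2a_2)$ and $b_0=(1+\beta)a_1a_2$. Plancherel's formula gives $\int_0^\infty f_t^2\,dt=g_0^2(b_0+a_{3-k}^2)/(2b_0b_1)$. Thus
$$\mathcal E_k^\infty(s)=\frac{\beta\Delta\,(a_1+a_2+\beta a_k)}{(1+\beta)\,b_1},$$
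and subtraction gives $\Gamma^\infty$.

*ii)* At $s=0$ only $q_2$ enters (11), and $\dot q_2=a_2(\mathbf k_2(x_k)-(1+\beta)q_2)$. So $\beta\Delta-\mathcal E_k(0)$ is a homogeneous quadratic, strictly increasing functional of the positive function $t\mapsto K(x_k(t)-z_2)$. For $t>0$ this function is larger than $\kappa_0=K(r-z_2)$ when $k=2$, and smaller when $k=1$. Since $\Gamma^\infty(0)\ge0$,
$$\beta\Delta-\mathcal E_2(0)>\kappa_0^2\big(\beta\Delta-\mathcal E_2^\infty(0)\big)\ge\kappa_0^2\big(\beta\Delta-\mathcal E_1^\infty(0)\big)>\beta\Delta-\mathcal E_1(0).$$

*iii)* The same monotonicity at $s=1$ gives
$$\beta\Delta-\mathcal E_1(1)\ge cK\big(\tfrac12(r-z_1)\big)^2,\qquad \beta\Delta-\mathcal E_2(1)\le CK(r-z_1)^2,$$
with $c,C$ independent of $\eta$. The first bound exceeds the second for small $\eta$. ∎

## D Proof of Theorem 4

Fix $k$ and $n$, put $s=n/M$, and keep the matrices of Appendix C. Let $\mathcal U$ be the event that $X_1\in\Omega_k$ and $\mathcal N_n$ hold at time $0$. Then $\mathbb P(\mathcal U)=\nu_n(\Omega_k)$. Steps 1–4 are conditional on an initial configuration in $\mathcal U$, and are uniform over such configurations.

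The plan is to write $X_1(T)$, when it is near the pass, as an exact sample from $\pi_k$ plus an independent Gaussian shift and a smaller error.

### Step 1: Gaussian reference processes

Define $\sigma_j$ by $X_j(0)\in\Omega_{\sigma_j}$, and put $\xi_j=X_j-z_{\sigma_j}$. Let $O_j$ be the stationary solutions of
$$dO_j=-A_{\sigma_j}O_j\,dt+\sqrt{2/N}\,d\mathcal W_j,$$
with fresh independent initial values. They are independent, and $Y=z_k+O_1(T)$ has law $\pi_k$. Gaussian regression gives
$$O_1(t)=e^{-(T-t)A_k}O_1(T)+b(t),$$
where $b$ is centered Gaussian, independent of $Y$, and $\mathbb E|b(t)|^2\le C/N$.

For $l=1,2$ let
$$y_l=\frac1M\sum_{j\ge2,\ \sigma_j=l}\xi_j,\qquad \mathcal M_l=\frac{\sqrt{2/N}}{M}\sum_{j\ge2,\ \sigma_j=l}\mathcal W_j .$$
Let $x^*(t)=x_k(T-t)$ be the climbing path. Define $y^0$ and $y^1$, both zero at time $0$, by
$$dy^0=-\mathbf By^0dt+d\mathcal M,\qquad \dot y^1=-\mathbf By^1-\frac\beta M\mathbf S\,\mathbf k(x^*).$$
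By (10), $\mathbb E|y^0(t)|^2\le C/(NM)$ and $|y^1|\le C/M$. The Gaussian shift is
$$L=-\beta\int_0^Te^{-(T-t)A_k}\Big[\frac{\nabla u_k(x^*)}M+\sum_lK(x^*-z_l)A_l(y_l^0+y_l^1)\Big]dt .$$

For $p=1,2$ write $[\phi]_p=(\int_0^Te^{-\mu(T-t)}|\phi(t)|^pdt)^{1/p}$. Then $[\phi]_1\le C[\phi]_2$ and $[\phi\tilde\phi]_1\le[\phi]_2[\tilde\phi]_2$. By (10) and Young's convolution inequality, a solution of $\dot x=-\mathbf Bx+\phi$ or of $\dot x=-A_lx+\phi$ satisfies
$$[x]_p+|x(T)|\le C[\phi]_p+Ce^{-\mu T/2}|x(0)|. \tag{12}$$

Put $\omega=[y^0]_2+1/m$, so that $|L|\le C\omega$. By Jensen's inequality in time,
$$\mathbb Ee^{cNM[y^0]_2^2}+\mathbb Ee^{cN[b]_2^2}\le C. \tag{13}$$

Let $\mathcal C\subset\mathcal G$ be the event that in addition no particle visits $Z_1$ during $[0,T]$, that $\max_j|O_j(0)|\le N$, and that $\omega\le\varepsilon^2$. The last two requirements fail with probability at most $Ce^{-cN\sqrt m}$, which is negligible.

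### Step 2: Pathwise expansion on $\mathcal C$

On $\mathcal C$ no particle changes side, and all stay in a fixed bounded set. Moreover $M^{-1}\sum_j|\xi_j|^2\le C/m$ and $g(X_j)=A_{\sigma_j}\xi_j+O(e^{-cN\gamma})$. Therefore

$$w(x)=-\frac\beta MK(x-X_1)\nabla u_k(X_1)-\beta\sum_lK(x-z_l)A_ly_l-\frac\beta M\sum_{j\ge2}R_j(x,\xi_j)+O(m^{-2}), \tag{14}$$

and the same expansion holds for the gradient in $x$. Here, with $z=z_{\sigma_j}$,
$$R_j(x,\xi)=\big(K(x-z-\xi)-K(x-z)\big)A_{\sigma_j}\xi+N^{-1}\nabla K(x-z-\xi).$$
This remainder satisfies
$$|R_j|+|\nabla_xR_j|\le C(|\xi|^2+1/N),\qquad |\nabla_\xi R_j|\le C(|\xi|+1/N).$$
Let $R=\sup_x|M^{-1}\sum_{j\ge2}R_j(x,\xi_j)|$, and define $R^O$ in the same way with $O_j$ in place of $\xi_j$. Put $\bar y=|y|+1/m$. Then $R\le C/m$ and $\|w\|_\infty+\|\nabla w\|_\infty\le C\bar y$.

Sum the particle equations over each cluster. Replacing $w(X_j)$ by $w(z_{\sigma_j})$ costs $O(m^{-1/2}\bar y)$ in the average. With (14) this gives
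$$dy=\Big[-\mathbf By-\frac\beta M\mathbf S\,\mathbf k(X_1)+O(R+m^{-1/2}\bar y)\Big]dt+d\mathcal M. \tag{15}$$
By (12), $[y-y^0]_2\le C/m+Cm^{-1/2}[\bar y]_2$. For large $m$ it follows that $[\bar y]_2\le C\omega$.

The differences $\delta_j=\xi_j-O_j$ solve
$$\dot\delta_j=-A_{\sigma_j}\delta_j+w(X_j)+O(m^{-2}). \tag{16}$$
All of them are bounded by $CNe^{-2\mu t}+C\int_0^te^{-2\mu(t-t')}\bar y(t')\,dt'$. So, with $\delta_*=\max_j|\delta_j|$,
$$[\delta_*]_2+|X_1(T)-Y|\le C\omega\le C\varepsilon^2 . \tag{17}$$
The bound on $\nabla_\xi R_j$ gives $R\le R^O+C\delta_*(\delta_*+m^{-1/2})$. Hence $[R]_1\le[R^O]_1+C\varepsilon\omega$.

Suppose in addition that $|Y-r|\le C_2\varepsilon$, for a fixed large constant $C_2$. Since
$$X_1-x^*=e^{-(T-t)A_k}(Y-r)+b+\delta_1,$$
we have $[X_1-x^*]_2\le C(\varepsilon+[b]_2)$. Define
$$\zeta=\omega\,(\varepsilon+[b]_2)+[R^O]_1 .$$
Subtract the equations for $y^0$ and $y^1$ from (15). Then (12) with $p=1$ gives $[y-y^0-y^1]_1\le C\zeta$.

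Now solve (16) for $j=1$ and insert (14). Replacing $X_1$ by $x^*$ costs at most $C[X_1-x^*]_2[\bar y]_2\le C\zeta$. Replacing $y$ by $y^0+y^1$ and dropping the remainders costs $C\zeta$ again. What is left is $L$. Together with (17) and $|L|\le C\omega$, this proves
$$|X_1(T)-Y-L|\le\zeta':=C\min(\zeta,\omega)\qquad\text{on }\mathcal C\cap\{|Y-r|\le C_2\varepsilon\}. \tag{18}$$
The variables $L,\omega,\zeta,\zeta'$ are functions of $b$ and $(O_j)_{j\ge2}$. They are therefore jointly independent of $Y$.

### Step 3: Exponential moments

We first show that, for every fixed $C'>0$,
$$\log\mathbb Ee^{C'N\zeta}=o(N/m). \tag{19}$$
The arithmetic–geometric mean inequality gives
$$N\omega(\varepsilon+[b]_2)\le C\varepsilon\big(NM[y^0]_2^2+N[b]_2^2+N/m\big).$$
By (13), the logarithmic exponential moments of this part are $O(\varepsilon N/m)$.

For the other part, Taylor's formula gives
$$R_j(x,\xi)=-\big(A_{\sigma_j}\xi\xi^\top-I/N\big)\nabla K(x-z_{\sigma_j})+O\big((|\xi|^2+1/N)\min(1,|\xi|)\big).$$
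The matrices $A_{\sigma_j}O_jO_j^\top-I/N$ are independent and centered. Hence $\mathbb E[NR^O(t)]\le Cm^{-1/2}$. Moreover $NR^O\le C(1+M^{-1}\sum_jN|O_j|^2)$, whose exponential moments of any fixed order stay bounded as $M\to\infty$. So each fixed exponential moment of $NR^O(t)$ tends to one, uniformly in $t$. Jensen's inequality in time transfers this to $N[R^O]_1$. The Cauchy–Schwarz inequality combines the two parts and proves (19).

Next consider the Gaussian variable
$$\Xi=N\nabla u_k(r)\cdot L=-\frac{\beta N}M\int_0^T|\nabla u_k(x^*)|^2dt-\beta N\int_0^T\mathbf A\mathbf k(x^*)\cdot(y^0+y^1)\,dt .$$
By (9), $q(T-t)$ solves the adjoint equation. Integration by parts gives
$$\int_0^T\mathbf A\mathbf k(x^*)\cdot(y^0+y^1)\,dt=\int_0^Tq(T-t)\cdot\Big(d\mathcal M-\frac\beta M\mathbf S\,\mathbf k(x^*)\,dt\Big).$$
The martingale $\mathcal M$ has covariance $\frac2{NM}(\mathbf S+O(1/M))$ per unit time. So the mean and variance of $\Xi$ are $O(N/M)$, and
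$$\mathbb E\Xi+\tfrac12\operatorname{Var}\Xi=-\frac NM\Big[\beta\Delta-\beta^2\int_0^\infty q\cdot\mathbf S\big(\mathbf k(x_k)+q\big)dt+o(1)\Big].$$
By (11) the bracket is $\mathcal E_k(s)+o(1)$.

Apply Hölder's inequality and its reverse form, with the exponent on $e^\Xi$ close to one, and use (19). Letting that exponent tend to one gives, for every fixed $C'$,
$$\mathbb E\big[e^{\Xi\pm C'N\zeta};\ \omega\le\varepsilon^2\big]=\exp\Big(-\frac NM\mathcal E_k(s)+o(N/m)\Big). \tag{20}$$
The restriction to $\omega\le\varepsilon^2$ is harmless by Cauchy–Schwarz, since it fails with probability at most $Ce^{-cN\sqrt m}$.

### Step 4: The probability of reaching the slab

Let $D=\{\bar u-u_k\le3\gamma\}$ and $D(\varrho)=D\cap\{|x-r|\le\varrho\}$. Within $\Omega_k$, the set $D$ coincides with $Z_3$.

The density $\pi_k$ is proportional to $e^{-N\bar u}e^{N(\bar u-u_k)}$. By (7), the parts of $D$ where $\bar u-u_k\le2\gamma$ or $|x-r|>\varepsilon$ have $\pi_k$-mass $o(\pi(I_k))$. On $I_k$, the other component is smaller by a factor $O(e^{-cN\gamma})$. Hence
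$$p_k\pi_k(D(\varrho))=(1+o(1))\,\pi(I_k)\qquad(\varrho\ge\varepsilon). \tag{21}$$

Let $\mathbf e$ be the unit vector along $\nabla u_k(r)=-\nabla(\bar u-u_k)(r)$. Near $r$ the gradient of $\bar u-u_k$ is almost constant. So if $x\in D(C\varepsilon)$ and $|x'-x|\le\zeta'\le C\varepsilon^2$, then $x'+2\zeta'\mathbf e\in D$. For a large constant $C_3$ define
$$
\begin{aligned}
\mathcal B_-&=\{Y+L-2\zeta'\mathbf e\in D(\varepsilon),\ \omega\le\varepsilon^2\},\\
\mathcal B_+&=\{Y+L+2\zeta'\mathbf e\in D(C_3\varepsilon),\ \omega\le\varepsilon^2\}.
\end{aligned}
$$
On $\mathcal C$, each of the events $\mathcal B_-$ and $\{X_1(T)\in Z_3\}$ forces $|Y-r|\le C_2\varepsilon$. For the second event this uses (5) and (17). So (18) gives
$$\mathcal C\cap\mathcal B_-\ \subset\ \mathcal C\cap\{X_1(T)\in Z_3\}\ \subset\ \mathcal B_+ . \tag{22}$$

Condition on $b$ and $(O_j)_{j\ge2}$, and put $a=L\pm2\zeta'\mathbf e$, so that $|a|\le C\omega$. For $|x-r|\le C_3\varepsilon$ and $\omega\le\varepsilon^2$,
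$$\frac{\pi_k(x-a)}{\pi_k(x)}=\exp\Big(N\nabla u_k(x)\cdot a-\frac N2\,a\cdot A_ka\Big)=e^{\Xi+O(N\zeta)} .$$
Integrate over $D(\varepsilon)$ or $D(C_3\varepsilon)$, and apply (20) and (21). This yields
$$\mathbb P(\mathcal U\cap\mathcal B_\pm)=\nu_n(\Omega_k)\,\frac{\pi(I_k)}{p_k}\exp\Big(-\frac NM\mathcal E_k(s)+o(N/m)\Big). \tag{23}$$

### Step 5: Removing the restrictions

Let $\Pi=\mathbb P(\mathcal U\cap\mathcal C\cap\{X_1(T)\in Z_3\})$. By stationarity, $\Pi\le\nu_n(I_k)+\nu_n(I_0)$.

Conversely, suppose that $\mathcal G$ holds, and that $X_1\in I_k$ and $\mathcal N_n$ hold at time $T$. By (5) no other particle has visited $Z_3$. So either $\mathcal V$ occurs, or $\mathcal U$ occurs and no particle visits $Z_1$. Hence $\nu_n(I_k)\le\Pi+\mathbb P(\mathcal V)+\text{negligible}$. Lemma 10 now gives
$$\Pi=(1+o(1))\,\nu_n(I_k)+\text{negligible}. \tag{24}$$

By (22),
$$\mathbb P(\mathcal U\cap\mathcal B_-)-\mathbb P(\mathcal U\cap\mathcal B_-\cap\mathcal C^c)\le\Pi\le\mathbb P(\mathcal U\cap\mathcal B_+).$$
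Apart from $\mathcal V$ and negligible events, $\mathcal U\cap\mathcal B_-\cap\mathcal C^c$ requires that $\mathcal G_0$ holds, that $|Y-r|\le2\varepsilon$, and that some particle $j\ge2$ visits $Z_1$.

We bound this last event without conditioning on $X(0)$. The variable $Y$ depends only on $\mathcal W_1$ and an independent initial value, and $\mathbb P(|Y-r|\le2\varepsilon)\le e^{-N\Delta/2}$. Lemma 9 with $\mathcal J=\{j\}$ therefore bounds the probability by $Me^{-N\Delta/2}e^{-N(\Delta-o(1))}$, which is negligible.

Use Lemma 10 once more for $\mathbb P(\mathcal V)$, and combine (23) with (24). By (7), a negligible quantity divided by $\pi(I_k)$ is $O(e^{-cN\varepsilon^2})$. Dividing by $\pi(I_k)$ proves the theorem. ∎

## E Proofs of Theorems 6, 7 and 1, and of Corollary 2

**Proof of Theorem 6.** By exchangeability,
$$\nu_n(\Omega_1)=\frac{n+1}MP_{n+1},\qquad \nu_n(\Omega_2)=\frac{M-n}MP_n .$$
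Theorems 3 and 4 give $\nu_n(\Omega_1)/p_1\approx e^{(N/M)\Gamma(n/M)}\,\nu_n(\Omega_2)/p_2$. We have $N/m\le1+N/M$ and $N\varepsilon^2=Nm^{-1/4}$. Factors polynomial in $M$ are absorbed in the additive error by decreasing $c$. This gives (3). ∎

**Proof of Theorem 7.** *i)* Let $s_0\in[0,1]\setminus\mathcal S_\alpha$. By the definition of $\mathcal S_\alpha$, one of the following holds for large $M$ and all $n/M$ in a neighborhood of $s_0$:

- $s_0<1$, and the multiplier of $P_n$ in (3) is at least $1+c$;
- $s_0>0$, and this multiplier is at most $(1+c)^{-1}$.

Iterate (3) for $\lfloor c'M\rfloor$ steps, upward in the first case and downward in the second. For $n/M$ in a smaller neighborhood this gives
$$P_n\le(1+c)^{-\lfloor c'M\rfloor}+Ce^{-cN^{3/4}}.$$
The sum of these probabilities tends to zero. The points at distance at least $\delta$ from $\mathcal S_\alpha$ are covered by finitely many such neighborhoods, which proves the claim.

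*ii)* We have $\mathcal S_0=\{p_1\}$, which gives sufficiency. If $M/N\not\to\infty$, then $N/M\to\alpha\in(0,\infty]$ along a subsequence. The closed set $\mathcal S_\alpha$ does not contain $p_1$ when $\Gamma(p_1)\ne0$, which gives necessity. The last statement follows from Proposition 5 *ii)*, after relabeling the modes if needed. ∎

**Proof of Theorem 1.** Since $a_2<a_1$, we have $\min\Gamma^\infty=\Gamma^\infty(1)>\Gamma_*$. By Proposition 5, $\delta=\min\Gamma-\Gamma_*$ is positive for large $\eta$. Theorem 6 with this $\delta$ gives
$$(M-n)P_n\le Ce^{-\Gamma_*N/M}(n+1)\big(P_{n+1}+|e_n'|\big).$$
Sum over $n$ and divide by $M$ to get $\rho(\Omega_2)\le Ce^{-\Gamma_*N/M}$.

Next, $|x-z_1|^2\le Cu(x)+C\mathbf 1_{\Omega_2}(x)$ and $\mathrm{EPD}^2\le4M^2\,\mathbb E|X_1-z_1|^2$. So Lemma 8 gives the bound on the EPD.

Finally, if $M\le\Gamma_*N/\log N$, the probability that some particle lies in $\Omega_2$ is at most $M\rho(\Omega_2)\le CM/N\to0$. ∎

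**Proof of Corollary 2.** Under both $\rho$ and $\pi$, the mean distance to the center $z_k$ of the region $\Omega_k$ containing the point is $O(N^{-1/2})$. For $\rho$ this follows from Lemma 8. Hence
$$W_1(\rho,\pi)=|z_1-z_2|\,|\rho(\Omega_1)-p_1|+o(1).$$
For $M=1$ the drift is $-(1+\beta)g$, so $\rho\propto\pi^{1+\beta}$. By Laplace's method, its limiting weights are proportional to $p_k(p_ka_k^{d/2})^\beta$. They equal $p_k$ when the peak heights agree. The other two cases follow from Theorems 1 and 7. ∎

## F Comparison with Related Work

*Consistency of SPOS.* Priser et al. (2024) and Banerjee and Kim (2026) show that noisy SVGD approaches a fixed target as $M\to\infty$, and in that sense does not collapse. The latter work extends the joint entropy method of Banerjee et al. (2024). Its bounds depend on the log-Sobolev constant, which degenerates exponentially in $N$ under Assumption 1. Our results are compatible with theirs. They describe the invariant law for much smaller $M$, and give both lower bounds and exact limits for its error.

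*Bias at finite $M$.* Shen et al. (2021) observed that SPOS is biased. Adding the kernel-correlated noise of Gallego and Ríos Insua (2018) makes $\pi^{\otimes M}$ exactly invariant; see also Duncan et al. (2019). That noise has amplitude only $O(M^{-1/2})$ per particle. Theorem 1 shows that omitting it can cost an entire mode.

*Other failures of Stein methods.* Deterministic SVGD can remain near its initial modes (D'Angelo and Fortuin, 2021) and can underestimate variances in high dimension (Ba et al., 2022). Stein discrepancies are nearly blind to mixture weights (Wenliang and Kanagawa, 2020), which also affects Stein thinning (Bénard et al., 2023). The effect studied here occurs in fixed dimension, for an ergodic process whose Langevin part alone gives the right weights.

*Techniques.* The principle that kinetics along a barrier can decide the occupation of the wells goes back to Landauer (1975). Computing a first-order change of a quasipotential along the unperturbed optimal path is also standard; see Bouchet et al. (2016). The function $\psi$ in Appendix B is modeled on the one-dimensional test functions used in capacity estimates (Bovier et al., 2004). The additional difficulty here is that the dimension $Md$ grows with $N$, while probabilities of order $e^{-N\Delta}$ are needed up to a factor $1+o(1)$ when $M\asymp N$. The flux identity (8) and the expansion (18) supply that precision.
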